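# A Short Proof of M- and B-Stationarity for the Lin–Fukushima Relaxation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of two theorems of Lin and Fukushima on accumulation points of stationary points of their relaxed problems. The data are twice continuously differentiable, and the MPEC-LICQ is assumed at the accumulation point. The point is M-stationary if the Hessians of the Lagrangians are uniformly bounded below on the tangent spaces, and B-stationary if they are uniformly bounded below on the whole space. Both results follow from one change of variables that depends on the relaxation parameter $\epsilon$. The proof also shows that a lower bound $-o(1/\epsilon)$ suffices in the first case, and that all biactive multipliers vanish in the second.

---

In [1], Lin and Fukushima introduced a relaxation scheme for mathematical programs with complementarity constraints and gave second-order conditions under which its accumulation points are M- or B-stationary (Theorems 3.4 and 3.5 there). Corrected proofs appeared in [2]. They start from a C-stationarity theorem with formulas for the limiting multipliers. They then use a rank result to obtain bounded test directions from a linear system, and estimate the Hessian of the Lagrangian term by term.

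In this note, we replace these steps by a change of variables, after which the Lagrangian is the sum of a $C^2$ function, a linear function and one product of two coordinates for each biactive index. The multipliers become partial derivatives, and the test directions lie in coordinate planes. The only outside result needed is the inverse function theorem.

Two ingredients are borrowed. Testing the Hessian along a tangent to the hyperbola $G_iH_i=\text{const}$ is the idea of Scholtes [3], and our two tests correspond to those in [2]. Taking constraint functions as local coordinates is a standard device, see [4] and, for complementarity constraints, [5]. What we add is to let the coordinates depend on $\epsilon$, so that the relaxed constraints of the non-biactive pairs are themselves coordinates. For related results, see [6] on C-stationarity under a weaker constraint qualification and [7] on Morse indices in the scheme of Scholtes.

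We first fix the notation. Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. The original problem is

$$
\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0. \tag{1}
$$

For $\epsilon>0$, the relaxed problem is

$$
\begin{aligned}
\min f(z)\quad\text{s.t.}\quad & g(z)\le0,\quad h(z)=0,\\
&\Phi_{\epsilon,i}(z):=(G_i(z)+\epsilon)(H_i(z)+\epsilon)-\epsilon^2\ge0,\\
&\Psi_{\epsilon,i}(z):=G_i(z)H_i(z)-\epsilon^2\le0,\qquad i=1,\dots,m,
\end{aligned}\tag{2}
$$

and its Lagrangian is

$$
L_\epsilon(z,\lambda,\mu,\delta,\gamma)=f(z)+\lambda^Tg(z)+\mu^Th(z)-\delta^T\Phi_\epsilon(z)+\gamma^T\Psi_\epsilon(z).
$$

A feasible point $z$ of (2) is *stationary* if $\nabla_zL_\epsilon=0$ for some multipliers such that $\lambda,\delta,\gamma\ge0$ and the multipliers of inactive inequalities are zero. The *tangent space* $\mathcal T_\epsilon(z)$ consists of the vectors orthogonal to the gradients of all constraints of (2) that are active at $z$, including the equalities.

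For a feasible point $\bar z$ of (1), let $\mathcal I_g,\mathcal I_G,\mathcal I_H$ be the index sets of the components of $g,G,H$ that vanish at $\bar z$, and let $\mathcal I_0=\mathcal I_G\cap\mathcal I_H$ be the set of *biactive* indices. Consider the system

$$
\nabla f(\bar z)+\sum_{l\in\mathcal I_g}\bar\lambda_l\nabla g_l(\bar z)+\sum_{r=1}^q\bar\mu_r\nabla h_r(\bar z)-\sum_{i\in\mathcal I_G}\bar u_i\nabla G_i(\bar z)-\sum_{i\in\mathcal I_H}\bar v_i\nabla H_i(\bar z)=0,\qquad\bar\lambda\ge0. \tag{3}
$$

The *MPEC-LICQ* holds at $\bar z$ if the constraint gradients in (3) are linearly independent. The point $\bar z$ is *M-stationary* if (3) has a solution such that, for each $i\in\mathcal I_0$, either $\bar u_i,\bar v_i>0$ or $\bar u_i\bar v_i=0$. As in [2], it is *B-stationary* if (3) has a solution with $\bar u_i,\bar v_i\ge0$ for all $i\in\mathcal I_0$. This property is also called strong stationarity. Multiplying (3) by $d$ shows that it implies $\nabla f(\bar z)^Td\ge0$ for every $d$ in the tangent cone of (1) at $\bar z$.

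The following theorem contains Theorem 3.4 of [1, 2], in which $\{\alpha_k\}$ is assumed to be bounded.

**Theorem 1.** *Let $\epsilon_k>0$ and $\epsilon_k\to0$. Let $z^k$ be a stationary point of (2) for $\epsilon=\epsilon_k$, with multipliers $\lambda^k,\mu^k,\delta^k,\gamma^k$, and write $L_k=L_{\epsilon_k}(\cdot,\lambda^k,\mu^k,\delta^k,\gamma^k)$. Let $\bar z$ be an accumulation point of $\{z^k\}$ at which the MPEC-LICQ holds. Suppose that*

$$
d^T\nabla^2L_k(z^k)\,d\ge-\alpha_k\|d\|^2\qquad\text{for all } d\in\mathcal T_{\epsilon_k}(z^k). \tag{4}
$$

*If $\epsilon_k\alpha_k\to0$, in particular if $\{\alpha_k\}$ is bounded, then $\bar z$ is M-stationary for problem (1).*

*Proof.* We pass to a subsequence with $z^k\to\bar z$ and take $k$ large. Condition (4) is used only in Step 4.

*Step 1: One constraint for each pair.* At a feasible point of (2), the numbers $A=G_i+\epsilon$ and $B=H_i+\epsilon$ satisfy

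$$
AB\ge\epsilon^2,\qquad \epsilon(A+B-\epsilon)=\Phi_{\epsilon,i}-\Psi_{\epsilon,i}\ge0 .
$$

Hence $A,B>0$. Together with $G_iH_i\le\epsilon^2$, this shows in the limit that $\bar z$ is feasible for (1). It also gives $A+B\ge2\sqrt{AB}\ge2\epsilon$, so that $\Phi_{\epsilon,i}>\Psi_{\epsilon,i}$ and at most one of these two constraints is active.

Put $\theta_i=1$ if $\Phi_{\epsilon_k,i}(z^k)=0$, and $\theta_i=0$ otherwise. Along a further subsequence, no $\theta_i$ depends on $k$. Define

$$
a_i(z,\epsilon)=G_i(z)+\theta_i\epsilon,\qquad b_i(z,\epsilon)=H_i(z)+\theta_i\epsilon,\qquad c_i=a_ib_i-\epsilon^2,\qquad w_i^k=\gamma_i^k-\delta_i^k .
$$

Thus $c_i$ is one of $\Phi_{\epsilon,i}$ and $\Psi_{\epsilon,i}$, and the other one is inactive at $z^k$. The constraints $g_l$ with $l\notin\mathcal I_g$ are inactive as well. Therefore

$$
L_k=f+\sum_{l\in\mathcal I_g}\lambda_l^kg_l+\sum_{r=1}^q\mu_r^kh_r+\sum_{i=1}^mw_i^k\,c_i(\cdot,\epsilon_k).
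$$

We write $a_i^k,b_i^k$ for the values of $a_i,b_i$ at $(z^k,\epsilon_k)$.

*Step 2: The change of variables.* Consider the following functions of $(z,\epsilon)$:

$$
g_l\ \ (l\in\mathcal I_g),\qquad h_r\ \ (1\le r\le q),\qquad c_i\ \ (i\notin\mathcal I_0),\qquad a_i,\ b_i\ \ (i\in\mathcal I_0).
$$

For $i\notin\mathcal I_0$, the vector $\nabla_zc_i(\bar z,0)=H_i(\bar z)\nabla G_i(\bar z)+G_i(\bar z)\nabla H_i(\bar z)$ is a positive multiple of $\nabla G_i(\bar z)$ if $i\in\mathcal I_G$, and of $\nabla H_i(\bar z)$ if $i\in\mathcal I_H$. By the MPEC-LICQ, the listed functions thus have linearly independent $z$-gradients at $(\bar z,0)$.

Add linear functions of $z$ to the list to obtain a map $X(z,\epsilon)\in\mathbb R^n$ whose $z$-Jacobian is nonsingular at $(\bar z,0)$. By the inverse function theorem, $(z,\epsilon)\mapsto(X(z,\epsilon),\epsilon)$ has a local $C^2$ inverse $(x,\epsilon)\mapsto(Z(x,\epsilon),\epsilon)$. Put

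$$
F(x,\epsilon)=f(Z(x,\epsilon)),\qquad x^k=X(z^k,\epsilon_k),\qquad J_k=\frac{\partial Z}{\partial x}(x^k,\epsilon_k).
$$

Labelling each coordinate of $x$ by the function that defines it, we have

$$
L_k(Z(x,\epsilon_k))=F(x,\epsilon_k)+\sum_{l\in\mathcal I_g}\lambda^k_lx_{g_l}+\sum_{r=1}^q\mu^k_rx_{h_r}+\sum_{i\notin\mathcal I_0}w_i^kx_{c_i}+\sum_{i\in\mathcal I_0}w_i^k\,(x_{a_i}x_{b_i}-\epsilon_k^2). \tag{5}
$$

Since $\nabla L_k(z^k)=0$, the chain rule shows that the function (5) has gradient $0$ and Hessian $J_k^T\nabla^2L_k(z^k)J_k$ at $x^k$. Moreover, $F$ and $Z$ are $C^2$ and do not depend on $k$, so their first and second derivatives converge along $(x^k,\epsilon_k)$.

*Step 3: Differentiating (5).* The vanishing of the gradient shows that, at $(x^k,\epsilon_k)$, the partial derivatives of $F$ in the added coordinates are zero, that $\partial F/\partial x_{g_l}=-\lambda_l^k\le0$, and that

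$$
u_i^k:=\frac{\partial F}{\partial x_{a_i}}=-w_i^kb_i^k,\qquad v_i^k:=\frac{\partial F}{\partial x_{b_i}}=-w_i^ka_i^k\qquad(i\in\mathcal I_0). \tag{6}
$$

Let $k\to\infty$ and differentiate the identity $f(z)=F(X(z,0),0)$ at $\bar z$. This gives (3), with $\bar u_i=\lim u_i^k$ and $\bar v_i=\lim v_i^k$ for $i\in\mathcal I_0$.

Next, fix $i\in\mathcal I_0$ and $s,t\in\mathbb R$. Let $e$ be the vector with entries $s,t$ in the coordinates $x_{a_i},x_{b_i}$ and zeros elsewhere, and put $d=J_ke$. The Hessian of (5) gives $d^T\nabla^2L_k(z^k)d=e^T\nabla_x^2F(x^k,\epsilon_k)e+2w_i^kst$. Hence there is a constant $C$, independent of $k,s,t$, such that

$$
d^T\nabla^2L_k(z^k)\,d\le C(s^2+t^2)+2w_i^kst,\qquad\|d\|^2\le C(s^2+t^2). \tag{7}
$$

The derivative of $X(\cdot,\epsilon_k)$ at $z^k$ along $d$ is $e$. Therefore $g_l$ $(l\in\mathcal I_g)$, $h_r$ and $c_j$ $(j\ne i)$ have derivative zero along $d$, while $c_i$ has derivative $b_i^ks+a_i^kt$. In particular,

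$$
b_i^ks+a_i^kt=0\quad\Longrightarrow\quad d\in\mathcal T_{\epsilon_k}(z^k). \tag{8}
$$

*Step 4: M-stationarity.* Let $i\in\mathcal I_0$. If $\theta_i=1$, then $w_i^k=-\delta_i^k\le0$ and $a_i^k,b_i^k>0$ by Step 1. So (6) gives $\bar u_i,\bar v_i\ge0$, as required.

If $\theta_i=0$, then $w_i^k=\gamma_i^k\ge0$ and $w_i^k(a_i^kb_i^k-\epsilon_k^2)=0$. So (6) gives $u_i^kv_i^k=(\epsilon_kw_i^k)^2$. The choice $(s,t)=(v_i^k,-u_i^k)$ satisfies the equation in (8), and hence (4) and (7) yield

$$
2w_i^ku_i^kv_i^k\le C(1+|\alpha_k|)\big((u_i^k)^2+(v_i^k)^2\big).
$$

Multiplying by $\epsilon_k$, we obtain

$$
2\,(u_i^kv_i^k)^{3/2}\le C\,\epsilon_k(1+|\alpha_k|)\big((u_i^k)^2+(v_i^k)^2\big)\to0 .
$$

Thus $\bar u_i\bar v_i=0$, and $\bar z$ is M-stationary. $\square$

The next theorem contains Theorem 3.5 of [1, 2].

**Theorem 2.** *Let $\epsilon_k$, $z^k$, $L_k$ and $\bar z$ be as in Theorem 1, with the MPEC-LICQ holding at $\bar z$ but without assuming (4). Suppose that the smallest eigenvalues $\beta_k$ of the matrices $\nabla^2L_k(z^k)$ are bounded below. Then (3) holds with $\bar u_i=\bar v_i=0$ for all $i\in\mathcal I_0$. In particular, $\bar z$ is B-stationary for problem (1).*

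*Proof.* Steps 1–3 above apply. Choose $\alpha\ge0$ with $\beta_k\ge-\alpha$ for all $k$, and let $i\in\mathcal I_0$. Since $d^T\nabla^2L_k(z^k)d\ge-\alpha\|d\|^2$ for every $d$, we may use (7) with $(s,t)=(1,\pm1)$, which gives $|w_i^k|\le C(1+\alpha)$. As $a_i^k,b_i^k\to0$, it follows from (6) that $\bar u_i=\bar v_i=0$. $\square$

**Remark.** In Theorem 1, it is not enough that $\{\epsilon_k\alpha_k\}$ be bounded. Take $f(z)=-z_1-z_2$, $G(z)=z_1$ and $H(z)=z_2$ on $\mathbb R^2$. The point $z^k=(\epsilon_k,\epsilon_k)$ is stationary with $\delta^k=0$ and $\gamma^k=1/\epsilon_k$. Its tangent space is spanned by $(1,-1)$, and (4) holds with $\alpha_k=1/\epsilon_k$. The limit $\bar z=0$ satisfies the MPEC-LICQ and has $\bar u=\bar v=-1$, so it is not M-stationary.
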